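# Beyond Pairs: How Many Actions Must Be Observed Together to Learn Joint Returns in Cramér Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint distributional reinforcement learning fits the law of the returns of all $N$ actions at a state, using simulations that reveal only $m$ actions under common randomness. We determine what this restriction costs. Rewards lie in $[0,1]$, and error is the squared Cramér (energy) distance divided by the diameter of the return cube. For every $1\le m<N$, the largest error between two laws with identical $m$-action marginals is of order $m^{-1}e^{-\Theta(m^2/N)}$. If moreover $N\ge m^2$, the minimax error from $n\ge Nm^7$ rollouts is
$$\Theta\left(\max\left\{\frac1m,\frac1{\sqrt{m\log n}}\right\}\right).$$
For a small target error $\varepsilon\ge N^{-1/2}$, it is necessary and sufficient to observe order $1/\varepsilon$ actions at a time, however large $N$ is. Above this threshold, and for $m<N$, the sample complexity is $(N/m)\varepsilon^{-\Theta(1)}+\exp(\Theta(1/(m\varepsilon^2)))$. The lower bounds hold for adaptive learners in environments with three states. The upper bounds place no assumption on the dependence between actions, but our estimator is not shown to be computationally efficient.

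## 1 Introduction

In a discounted Markov decision process (MDP) with actions $[N]=\{1,\dots,N\}$, the return $Z^\pi(s,a)$ is the discounted sum of rewards obtained by playing $a$ at state $s$ and following a policy $\pi$ afterwards. Distributional reinforcement learning (DRL) estimates the law of this random variable for each action separately (Bellemare et al., 2023).

**Joint DRL.** The paper *Beyond Marginals* (henceforth BM) observes that shared randomness makes these returns dependent, and proposes to learn the law of $Z^\pi(s)=(Z^\pi(s,a))_{a\in[N]}$. It represents this $N$-variate law by a Gaussian mixture model with $K$ components ($K$-GMM). Its Theorem 2 states a bound on the representation error in Cramér distance that vanishes as $K$ grows. The training data, however, reveal only two actions at a time. Remark 1 of BM suggests querying more actions to obtain higher moments, and Kaya et al. (2026a) develop this for any fixed order. Neither work quantifies how close such data bring a learner to the full $N$-variate law.

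### 1.1 MOTIVATION

We call the number of actions observed under one draw of the randomness the *width*. Two examples show why it needs a quantitative theory.

**Example 1.** *Split the actions into three equal groups, each of which succeeds or fails as a unit. In one environment the three success bits are uniform subject to even parity, and in another they are uniform subject to odd parity. Every pair of actions has the same law in both. Yet the squared Cramér distance between the two success vectors is $\frac{3+\sqrt3-3\sqrt2}{2\sqrt3}\sqrt N>0.14\sqrt N$. Neither more pairwise data nor more mixture components can close this gap.*

**Example 2.** *Parity on $m+1$ bits is likewise invisible at width $m$. Now the two laws on $\{0,1\}^{m+1}$ have squared Cramér distance at most $2^{1-m}$ (Appendix A).*

Example 2 suggests that the error might fall exponentially with the width. On the other hand, a rollout sees only a fraction $m/N$ of the actions, which suggests that the width might have to grow with $N$. For large $N$, both guesses are wrong. The normalized error is of order $1/m$.

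### 1.2 CONTRIBUTION

For bounded rewards and every width $1\le m<N$, our contributions are as follows.

- We determine how closely the $m$-action marginals fix the joint law in Cramér distance. The bounds match up to a constant factor when $m\le\sqrt N$, and up to a constant in the exponent otherwise (Theorem 1).
- We bound the minimax error at every sample size. The bounds match up to a constant factor when $N\ge m^2$ and $n\ge Nm^7$ (Theorem 2).
- We find the width needed for any small target error, up to a constant factor. Above that width, the sample complexity is the sum of a term linear in $N/m$ and an exponential term (Corollary 1).

The proofs draw on polynomial constructions for the OR function and on smoothed estimators from population recovery. Appendix E credits these tools and compares our results with earlier ones.

## 2 JOINT DRL WITH LIMITED WIDTH

### 2.1 THE OBSERVATION MODEL

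**Assumption 1.** *The state space is finite, the action space is $[N]$, rewards lie in $[0,1]$, the discount factor $\gamma\in(0,1)$ is known, and $\pi$ is a known deterministic stationary policy.*

We use the one-step coupling of Kaya et al. (2026a).

**Definition 1** (Joint return). *A joint MDP assigns to each state a law for an outcome table, which lists a reward and a next state for every action. An independent table is drawn for each time and state. Branch $a$ starts at $s$, plays $a$, and then follows $\pi$, always reading the table of its current time and state. Its discounted reward is $Z^\pi(s,a)$. We write*
$$Y=(1-\gamma)Z^\pi(s)\in[0,1]^N,\qquad \eta=\mathrm{Law}(Y).$$

**Definition 2** (Rollout of width $m$). *A rollout draws fresh tables and lets the learner inspect the complete trajectories of at most $m$ branches. Each branch may be chosen using everything observed so far.*

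**Definition 3** (Cramér error). *For laws $\eta,\nu$ on $\mathbb R^N$ with finite first moments, let $X,X'\sim\eta$ and $Y,Y'\sim\nu$ be independent. With $\|\cdot\|$ the Euclidean norm, set*
$$d_C^2(\eta,\nu)=2\mathbb E\|X-Y\|-\mathbb E\|X-X'\|-\mathbb E\|Y-Y'\|,\qquad \mathcal E(\eta,\nu)=\frac{d_C^2(\eta,\nu)}{\sqrt N}.$$

This $d_C$ is the distance used by BM, and it is a metric (Székely & Rizzo, 2013). Any two laws on the cube have $\mathcal E\le2$. Multiplying $\mathcal E$ by $\sqrt N/(1-\gamma)$ gives $d_C^2$ for the unnormalized returns.

The minimax error is
$$\mathcal R(N,m,n)=\inf_{\hat\eta}\ \sup\ \mathbb E\,\mathcal E(\eta,\hat\eta).$$
The infimum is over randomized learners that use $n$ rollouts of width $m$. The supremum is over joint MDPs, policies and starting states satisfying Assumption 1.

The letters $c,C$ denote positive universal constants, which may change between occurrences. They do not depend on $\gamma$. Logarithms are natural, and we abbreviate
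$$F_b(L)=L^{-1/2}e^{-bL/N}.$$

### 2.2 WHAT $m$ ACTIONS DETERMINE

We first ask what remains unknown after unlimited data. Let $\mathcal D(N,m)$ be the supremum of $\mathcal E(\eta,\nu)$ over laws on $[0,1]^N$ that agree on every set of $m$ coordinates.

**Theorem 1** (Identification error). *For all $1\le m<N$,*
$$\frac cm\,e^{-Cm^2/N}\ \le\ \mathcal D(N,m)\ \le\ \frac Cm\,e^{-cm^2/N}.$$
*For every $\gamma$, the lower bound is attained by two three-state joint MDPs in which every joint transition of at most $m$ actions has the same law.*

In particular, these two environments agree on all mixed return moments of order at most $m$. The lower bound is proved in Appendix B and the upper bound in Appendix C.

BM gives the same representation bound in the Cramér and Wasserstein-2 distances. The widths that the two distances require are very different, as a classical coding argument shows (Appendix D).

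**Proposition 1** (Wasserstein distance needs linear width). *If $N\ge20$ and $m\le N/10$, there are two three-state joint MDPs with the same $m$-action transition laws whose normalized joint return laws satisfy $W_2\ge\sqrt{N/40}$.*

## 3 LEARNING JOINT DISTRIBUTIONS FROM FINITELY MANY ROLLOUTS

Our main result accounts for sampling error as well.

**Theorem 2** (Minimax error). *Suppose Assumption 1 holds. For $1\le m<N$ and $n\ge1$, let*
$$L=m\min\{m,\log 2n\},\qquad u=\min\left\{1,\frac N{mn}\right\}.$$
*Then*
$$c\left(u+\frac{e^{-CL/N}}{\sqrt L}\right)\ \le\ \mathcal R(N,m,n)\ \le\ C\left(u^{1/8}+\frac{e^{-cL/N}}{\sqrt L}\right).\tag{1}$$
*In particular, if $N\ge m^2$ and $n\ge Nm^7$, then*
$$\mathcal R(N,m,n)=\Theta\left(\max\left\{\frac1m,\frac1{\sqrt{m\log n}}\right\}\right).$$

The last statement follows from (1), because its hypotheses give $L\le N$ and $u^{1/8}\le1/m\le L^{-1/2}$.

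The lower bound (Appendix B) divides the actions into about $\min\{N,L\}$ groups. In one environment all groups sometimes fail together, with constant probability when $L\le N$. In the other, some group always succeeds. The learner cannot reliably tell which environment it faces.

The upper bound (Appendix C) estimates the function $x\mapsto\mathbb E\|x-Y\|$ uniformly over the cube. Simply rescaling the distance on $m$ sampled coordinates can leave a normalized bias of order $m^{-1/2}$. We reduce the bias to $O(F_c(L))$ at the price of a larger variance. To avoid multiplying that variance by the dimension, we first estimate the second moments of the returns. These select a set of test points whose size is controlled by the accuracy alone.

Let $n^*(\varepsilon)$ be the least $n$ with $\mathcal R(N,m,n)\le\varepsilon$. The following two corollaries are proved in Appendix D.

**Corollary 1** (Width and sample complexity). *Let $1\le m<N$, $0<\varepsilon\le c$ and $\Lambda=N\log\big(1+\frac1{\varepsilon^2N}\big)$.*

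1. *If $m\le c\sqrt\Lambda$, then $n^*(\varepsilon)=\infty$.*
2. *If $m\ge C\sqrt\Lambda$, then*
$$c\left(\frac N{m\varepsilon}+e^{c\Lambda/m}\right)\le n^*(\varepsilon)\le C\left(\frac N{m\varepsilon^8}+e^{C\Lambda/m}\right).$$

For $\varepsilon\ge N^{-1/2}$ we have $\Lambda=\Theta(\varepsilon^{-2})$. Learning then becomes possible at width $\Theta(1/\varepsilon)$, where it takes at least $e^{\Omega(1/\varepsilon)}$ rollouts. The exponential term becomes polynomial in $1/\varepsilon$ only at width $\Omega(\varepsilon^{-2}/\log(1/\varepsilon))$. At the excluded width $m=N$, the empirical law has expected error at most $1/n$.

**Corollary 2** (Gaussian mixtures). *If the learner must output a homoscedastic $K$-GMM, the lower bound in (1) holds for every $K$, and the upper bound holds with an additional term $C/K$.*

Thus, when $N\ge m^2$ and $n\ge Nm^7$, taking $K=m$ already attains the minimax rate. Further components improve the worst-case error by at most a constant factor.

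**Remark 1** (One-step transitions). *The lower bounds also hold when $n$ counts queries of $m$-action joint transitions at arbitrary states (Lemma 2). Conversely, $mH$ such queries simulate a rollout truncated after $H$ steps, because $m$ branches read at most $m$ entries of any table. Truncation moves each coordinate of $Y$ by at most $\gamma^H$, so by (4) below it changes the law by $\mathcal E\le2\gamma^H$. Our estimator works for every law on the cube. Hence $nmH$ transition queries achieve the upper bound in (1), with an additional term $C\gamma^H$.*

## 4 CONCLUSION

Width limits the worst-case accuracy of joint DRL, whatever the model class. For $m\le\sqrt N$ and $m<N$, the normalized squared Cramér error cannot be reduced below order $1/m$, and enough data attain this order without structural assumptions. Pairwise transitions therefore leave a constant error. Any fixed accuracy can nevertheless be reached at a width that does not grow with the number of actions.

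## A PROPERTIES OF THE CRAMÉR DISTANCE

For $y\ge0$,
$$\sqrt y=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-ty})\,t^{-3/2}\,dt.\tag{2}$$
The signed measure $f=\eta-\nu$ has total mass zero, and $d_C^2(\eta,\nu)=-\iint\|x-y\|\,df(x)\,df(y)$. Therefore
$$d_C^2(\eta,\nu)=\frac1{2\sqrt\pi}\int_0^\infty G(t)\,t^{-3/2}\,dt,\qquad G(t)=\iint e^{-t\|x-y\|^2}df(x)\,df(y).\tag{3}$$
The Gaussian kernel is positive semidefinite, so $G\ge0$. In Example 2, $G(t)=2^{1-m}(1-e^{-t})^{m+1}$, and the stated bound follows from (2) and (3).

For $\theta\ge0$, define
$$g_\nu(x,\theta)=\mathbb E_{Y\sim\nu}\sqrt{\|x-Y\|^2+\theta},\qquad g_\nu(x)=g_\nu(x,0).$$
Since $d_C^2(\eta,\nu)=\int(g_\eta-g_\nu)\,d(\nu-\eta)$, we have
$$d_C^2(\eta,\nu)\le2\sup_x|g_\eta(x)-g_\nu(x)|\le2W_1(\eta,\nu),\tag{4}$$
where $x$ ranges over any set containing both supports.

**Lemma 1.** *Let $\eta,\nu$ be laws on $\{0,1\}^D$ whose mean vectors differ by $\Delta$, and let $w=|\eta(\{0\})-\nu(\{0\})|$. Then*
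$$d_C^2(\eta,\nu)\ge w^3/6\qquad\text{and}\qquad d_C^2(\eta,\nu)\ge\sqrt{2/D}\,\|\Delta\|^2.$$

*Proof.* For the first bound, assume $w>0$. Distinct vertices are at distance at least one and $\sum_x|f(x)|\le2$, so $G(t)\ge w^2-4e^{-t}$. Thus $G(t)\ge w^2/2$ for $t\ge t_0=\log(8/w^2)$. Since $t_0\le(\log8)/w^2$, (3) gives
$$d_C^2\ge\frac{w^2}{2\sqrt{\pi t_0}}\ge\frac{w^3}6.$$

For the second bound, center the cube at the origin, so that every vertex has squared norm $D/4$. Then
$$e^{-t\|x-y\|^2}=e^{-tD/2}\sum_{j\ge0}\frac{(2t\langle x,y\rangle)^j}{j!}.$$
Each summand is positive semidefinite. Keeping only $j=1$ gives $G(t)\ge2te^{-tD/2}\|\Delta\|^2$, and integrating in (3) proves the claim. $\square$

## B PROOFS OF THE LOWER BOUNDS

### B.1 REDUCTION TO BINARY VECTORS

**Lemma 2.** *For every law of $X\in\{0,1\}^N$ there is a three-state joint MDP with $Y=\kappa X$ under every policy, where $\kappa=\max\{\gamma,1-\gamma\}$. A rollout of width $m$, or an $m$-action joint transition, reveals nothing beyond $m$ coordinates of a fresh copy of $X$.*

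*Proof.* Take a starting state and two absorbing states, labeled $0$ and $1$. Each absorbing state pays its label at every step. The table at the starting state is generated from $X$. If $\gamma\ge1/2$, action $a$ pays zero and leads to state $X_a$. If $\gamma<1/2$, it pays $X_a$ and leads to state $0$. $\square$

Either the rewards or the next states are deterministic here, so these environments also fit the product coupling in Definition 1 of BM. Scaling by $\kappa$ multiplies $\mathcal E$ and $W_2$ by $\kappa\ge1/2$. It therefore suffices to prove the lower bounds for laws on $\{0,1\}^N$, with $m$ coordinates read per sample.

### B.2 TWO ENVIRONMENTS THAT LOOK ALIKE

Write $\|\Omega\|_1$ for the sum of the absolute coefficients of a polynomial $\Omega$. The next lemma is a form of the known approximate-degree lower bound for OR. We prove it using the interpolation nodes of Špalek (2008).

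**Lemma 3.** *For integers $1\le d\le B$ there is a real polynomial $\Omega(z)$ of degree at most $B$, divisible by $(1-z)^d$, with $\Omega(0)=1$ and $\|\Omega\|_1\le17^{1+4d^2/B}$.*

*Proof.* For each integer $a\ge1$ we first construct $\Omega_a$ of degree at most $a^2$, divisible by $(1-z)^a$, with $\Omega_a(0)=1$ and $\|\Omega_a\|_1\le17$. Take $\Omega_1=1-z$.

For $a\ge2$, put $k=a-1$ and $\mathcal X=\{2\}\cup\{1^2,\dots,k^2\}$. Define
$$\ell_x=\prod_{x'\in\mathcal X\setminus\{x\}}\frac{x'}{x'-x},\qquad\Omega_a(z)=1-\sum_{x\in\mathcal X}\ell_xz^x.$$
Lagrange interpolation gives $P(0)=\sum_x\ell_xP(x)$ whenever $\deg P<a$. Applying this to falling factorials shows that $\Omega_a$ vanishes to order at least $a$ at $1$.

We have $\sum_{j\ge2}\frac1{j^2-2}\le\sum_{j\ge2}\frac1{j(j-1)}=1$. Also,
$$|\ell_{j^2}|=\frac2{|j^2-2|}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac4{|j^2-2|},\qquad|\ell_2|=\prod_{j=2}^k\left(1+\frac2{j^2-2}\right)\le e^2.$$
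Hence $\|\Omega_a\|_1\le1+8+e^2<17$.

Now set $a=\min\{d,\max\{1,\lfloor B/(2d)\rfloor\}\}$, $h=\lceil d/a\rceil$ and $\Omega=\Omega_a^h$. If $a=1$, the degree is $d\le B$. Otherwise it is at most $ha^2\le2da\le B$. Either $a=d$ or $a\ge B/(4d)$, so $h\le1+4d^2/B$. Submultiplicativity of $\|\cdot\|_1$ completes the proof. $\square$

**Lemma 4.** *Let $1\le m<N$, and let the integer $d$ satisfy either (a) $d=m+1$, or (b) $1\le d\le m$ and $N\ge16m$. There are laws $\eta_+,\eta_-$ on $\{0,1\}^N$ with*
$$\mathcal E(\eta_+,\eta_-)\ge cF_C(md).$$
*For every adaptive procedure that reads at most $m$ coordinates of one sample, the two transcript laws are equal in case (a), and within total variation distance $e^{-d}$ in case (b).*

*Proof.* In case (a), take $B=D=\min\{N,d^2\}$. In case (b), take $D=\min\{N,16md\}$ and $B=\lfloor dD/(16m)\rfloor$, so that $B\ge dD/(32m)$. In both cases,
$$d\le B\le D,\qquad m\le D\le\min\{N,16md\},\qquad d^2/B\le2+32md/N.\tag{5}$$

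**Construction.** Let $\Omega=\sum_k\omega_kz^k$ be given by Lemma 3. Since $\Omega(1)=0$, the positive and negative parts of $2\omega/\|\Omega\|_1$ are probability distributions on $\{0,\dots,B\}$. They assign equal expectations to all polynomials of degree below $d$.

Draw $k$ from one of these distributions, and let $X$ be uniform among the vectors of $\{0,1\}^D$ with $k$ ones. Copy each bit of $X$ exactly $\lfloor N/D\rfloor$ times and set the remaining coordinates to zero. This defines $\eta_+$ and $\eta_-$.

**Separation.** The origin has probability zero under $\eta_-$. Under $\eta_+$ it has probability
$$w=2/\|\Omega\|_1\ge17^{-9-128md/N}.$$
Copying multiplies distances by at least $\sqrt{N/(2D)}$. By Lemma 1 and (5),
$$\mathcal E(\eta_+,\eta_-)\ge\frac{w^3}{6\sqrt{2D}}\ge cF_C(md).$$

**Indistinguishability.** We may assume that the procedure is deterministic and reads exactly $m$ distinct bits of $X$. The indices it reads are determined by its answers. By exchangeability, its answer string therefore has the law of $(X_1,\dots,X_m)$.

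For $y\in\{0,1\}^m$ with support $A$, inclusion-exclusion gives
$$\mathbb P(X_{[m]}=y)=\sum_{A\subseteq S\subseteq[m]}(-1)^{|S\setminus A|}\,\mathbb P(X_S\equiv1).$$
If $|S|=j$, then $\mathbb P(X_S\equiv1\mid k)=\binom kj/\binom Dj$. This is a polynomial of degree $j$ in $k$, and it lies in $[0,(B/D)^j]$ for $k\in\{0,\dots,B\}$. The terms with $j<d$ thus agree under the two laws. Each $S$ occurs for $2^{|S|}$ strings $y$, so the total variation distance is at most
$$\frac12\sum_{j=d}^m\binom mj\left(\frac{2B}D\right)^j.$$
In case (a) this sum is empty. In case (b), $\binom mj\le(em/j)^j$ bounds the expression by $\frac12\sum_{j\ge d}(e/8)^j\le e^{-d}$. $\square$

Case (a) and Lemma 2 prove the lower bound in Theorem 1.

### B.3 THE LOWER BOUND IN THEOREM 2

It suffices to prove each of the two terms separately.

**The term $u$.** We use Assouad's method. Put $\alpha^2=u/8$. For $\sigma\in\{\pm1\}^N$, let $\eta_\sigma$ have independent Bernoulli coordinates with means $(1+\alpha\sigma_i)/2$. With $d_H$ the Hamming distance, Lemma 1 gives
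$$\mathcal E(\eta_\sigma,\eta_{\sigma'})\ge\sqrt2\,\alpha^2d_H(\sigma,\sigma')/N.$$
Let $\eta_{\hat\sigma}$ be a member of this family nearest to the learner's output $\hat\eta$. The triangle inequality gives $\mathcal E(\eta_\sigma,\eta_{\hat\sigma})\le4\mathcal E(\eta_\sigma,\hat\eta)$.

Let $P_\sigma$ be the law of the transcript, and let $\sigma^i$ be $\sigma$ with entry $i$ flipped. Let $n_i$ count the samples in which coordinate $i$ is read, so that $\sum_in_i\le mn$. By the chain rule,
$$\mathrm{KL}(P_\sigma\|P_{\sigma^i})=\alpha\log\frac{1+\alpha}{1-\alpha}\ \mathbb E_\sigma n_i\le4\alpha^2\,\mathbb E_\sigma n_i.$$
By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(P_\sigma,P_{\sigma^i})$ over $i$ and $\sigma$ is at most $\sqrt{2\alpha^2mn/N}\le1/2$.

The probabilities of misidentifying entry $i$ under $\sigma$ and under $\sigma^i$ sum to at least $1-\mathrm{TV}(P_\sigma,P_{\sigma^i})$. For uniform $\sigma$ we obtain $\mathbb E\,d_H(\sigma,\hat\sigma)\ge N/4$. Hence $\mathcal R\ge cu$.

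**The term $F_C(L)$.** Every output $\hat\eta$ satisfies
$$\mathcal E(\eta_+,\hat\eta)+\mathcal E(\eta_-,\hat\eta)\ge\tfrac12\mathcal E(\eta_+,\eta_-).$$
If the two laws of the full transcript are within total variation distance $1/2$, one of the expected errors is therefore at least $\mathcal E(\eta_+,\eta_-)/8$. There are three cases.

1. If $\log2n\ge m$, apply Lemma 4(a). The transcript laws coincide and $md\le2L$.
2. If $\log2n<m$ and $N\ge16m$, apply Lemma 4(b) with $d=\lceil\log2n\rceil$. Coupling one rollout at a time bounds the total variation distance by $ne^{-d}\le1/2$. Here $md\le3L$.
3. If $\log2n<m$ and $N<16m$, then $u\ge1/n=2e^{-L/m}\ge F_{16}(L)$, since $L\ge\log2$. The bound $\mathcal R\ge cu$ suffices.

In every case $\mathcal R\ge cF_C(L)$. $\square$

## C PROOFS OF THE UPPER BOUNDS

Throughout this appendix, $\eta$ is an arbitrary law on $[0,1]^N$.

### C.1 ESTIMATING A DISTANCE FROM FEW COORDINATES

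**Lemma 5.** *Let $1\le m\le N$ and $0<r\le m/4$. Let $T\subseteq[N]$ contain each index independently with probability $p=m/(8N)$. For each $\theta\in[0,N]$ there is a function $\Phi_\theta(T,z_T)$, equal to zero when $|T|>m$, such that for all $z\in[-1,1]^N$,*
$$|\Phi_\theta|\le7e^r\sqrt N,\qquad\left|\mathbb E_T\Phi_\theta(T,z_T)-\sqrt{\|z\|^2+\theta}\right|\le C\sqrt N\,F_{1/32}(mr).$$

*Proof.* We estimate $e^{-t\|z\|^2}$ at each scale $t>0$ and then integrate using (2).

**One scale.** Put $\tau=\min\{t,1\}$. Independently of $T$ and of the other indices, mark index $i$ with probability
$$q_i=(1-e^{-tz_i^2})/\tau\in[0,1].$$
Let $M$ count all marks and $J$ the marks in $T$. Then $J\mid M\sim\mathrm{Bin}(M,p)$, and
$$\mathbb E(1-\tau/p)^J=\mathbb E(1-\tau)^M=\prod_i(1-\tau q_i)=e^{-t\|z\|^2}.\tag{6}$$
For $t\le p$, set $\varphi_t(j)=(1-t/p)^j$. For $t>p$, set
$$\varphi_t(j)=\int_0^{\rho}e^{-y}\,\frac{\big((1-\tau/p)y\big)^j}{j!}\,dy,\qquad\rho=\frac{rp}\tau.$$
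In the second case $|(1-\tau/p)y|\le r$ on the range of integration, so $|\varphi_t|\le e^r$. Extending the integral to infinity would give $(1-\tau/p)^j$.

To bound the omitted part, put $\beta=(\tau-p)/(1-p)\in[0,1]$. Then
$$\mathbb E\left[\frac{((1-\tau/p)y)^J}{J!}\,\middle|\,M\right]=(1-p)^M\sum_{j=0}^M\binom Mj\frac{(-\beta y)^j}{j!}=(1-p)^M\,\mathsf L_M(\beta y),$$
where $\mathsf L_M$ is the Laguerre polynomial. It satisfies $|\mathsf L_M(x)|\le e^{x/2}$ for all $x\ge0$ (Szegő, 1975, (7.21.3)). The expectation of the omitted part is thus at most $\int_\rho^\infty e^{-y/2}dy=2e^{-\rho/2}$ in absolute value.

Define $\psi_t=\mathbb E[\varphi_t(J)\mid T]$, which depends on $z$ only through $z_T$. Put $b=rp/2=mr/(16N)$. By (6),
$$\left|\mathbb E\psi_t-e^{-t\|z\|^2}\right|\le\begin{cases}0,&t\le p,\\2e^{-b/\tau},&t>p.\end{cases}\tag{7}$$

**All scales.** Let
$$\widetilde\Phi=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-t\theta}\psi_t)\,t^{-3/2}\,dt.$$
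For $t\le p$ we have $\psi_t=\prod_{i\in T}(1-tq_i/p)$, and hence
$$0\le1-e^{-t\theta}\psi_t\le\min\{1,\ t(\theta+|T|/p)\}.$$
For $t>p$ the absolute value of this expression is at most $2e^r$. Since $\int_0^\infty\min\{1,tA\}\,t^{-3/2}dt=4\sqrt A$,
$$|\widetilde\Phi|\le\frac2{\sqrt\pi}\left(\sqrt{N+|T|/p}+\frac{e^r}{\sqrt p}\right).\tag{8}$$

Next, $\int_0^1e^{-b/t}t^{-3/2}dt=b^{-1/2}\int_b^\infty e^{-y}y^{-1/2}dy\le\sqrt{\pi/b}\,e^{-b}$. Together with (2) and (7), this gives
$$\left|\mathbb E\widetilde\Phi-\sqrt{\|z\|^2+\theta}\right|\le\left(b^{-1/2}+\frac2{\sqrt\pi}\right)e^{-b}\le Cb^{-1/2}e^{-b/2}\le C\sqrt N\,F_{1/32}(mr).$$

**Enforcing the width.** Set $\Phi_\theta=\widetilde\Phi\,\mathbf 1\{|T|\le m\}$. By (8), $|\Phi_\theta|\le7e^r\sqrt N$. Moreover,
$$\mathbb P(|T|>m)\le\binom Nmp^m\le(e/8)^m\le e^{-m}.$$
Since $\mathbb E|T|=pN$, (8) also gives $(\mathbb E\widetilde\Phi^2)^{1/2}\le5e^r\sqrt N$. By Cauchy–Schwarz, the indicator changes the expectation by at most $5\sqrt Ne^{r-m/2}\le5\sqrt Ne^{-m/4}$. This is absorbed into the stated bound, because $F_{1/32}(mr)\ge(2/m)e^{-m/128}$. $\square$

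*Proof of the upper bound in Theorem 1.* Take $r=m/4$. If $\eta$ and $\nu$ agree on every set of $m$ coordinates, then $\mathbb E\,\Phi_0(T,(x-Y)_T)$ is the same under both laws. Hence
$$|g_\eta(x)-g_\nu(x)|\le C\sqrt N\,F_{1/32}(m^2/4)\qquad\text{for all }x\in[0,1]^N.$$
Now apply (4). $\square$

### C.2 SECOND MOMENTS SELECT THE TEST POINTS

For a law $\nu$ on the cube, define $Q_\nu(w)=N^{-2}\,\mathbb E_\nu\langle w,Y\rangle^2$. Write $\|Q\|_\infty=\sup_{w\in[-1,1]^N}|Q(w)|$.

**Lemma 6.** *If $2\le m\le N$, then $n'$ rollouts of width $m$ yield a law $\nu_1$ on the cube with*
$$\mathbb E\|Q_{\nu_1}-Q_\eta\|_\infty\le C\sqrt{N/(mn')}.$$

*Proof.* Put $k=\lfloor m/2\rfloor$. In each rollout, draw $2k$ independent uniform indices $I_l,I'_l$ and form
$$A=\frac1k\sum_{l=1}^kY_{I_l}e_{I_l},\qquad A'=\frac1k\sum_{l=1}^kY_{I'_l}e_{I'_l},\qquad V^\pm=\frac{A\pm A'}2,$$
where $e_i$ are the standard basis vectors. Given $Y$, the vectors $A,A'$ are independent with mean $Y/N$. Thus
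$$\langle w,V^+\rangle^2-\langle w,V^-\rangle^2=\langle w,A\rangle\langle w,A'\rangle$$
is unbiased for $Q_\eta(w)$. Let $\hat Q(w)$ be its average over the rollouts.

Let $V$ be either $V^+$ or $V^-$. Then $\|V\|_1\le1$, and $2k|V_i|$ is at most the number of draws equal to $i$. Consequently,
$$\mathbb EV_i^2\le\frac1{2kN}+\frac1{N^2}\le\frac1{kN}.$$

We use symmetrization and contraction in the following form (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For i.i.d. $V^{(j)}$, independent random signs $\sigma_j$, and a class of functions $h$ with values in $[-1,1]$,
$$\mathbb E\sup_h\Big|\frac1{n'}\sum_jh(V^{(j)})^2-\mathbb Eh(V)^2\Big|\le8\,\mathbb E\sup_h\Big|\frac1{n'}\sum_j\sigma_jh(V^{(j)})\Big|.$$
For the class $h=\langle w,\cdot\rangle$ with $w\in[-1,1]^N$, the right side is
$$8\,\mathbb E\Big\|\frac1{n'}\sum_j\sigma_jV^{(j)}\Big\|_1\le8\sum_{i=1}^N\sqrt{\frac{\mathbb EV_i^2}{n'}}\le8\sqrt{\frac N{kn'}}.$$
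Hence $\mathbb E\|\hat Q-Q_\eta\|_\infty\le16\sqrt{N/(kn')}$. Choosing $\nu_1$ to minimize $\|Q_\nu-\hat Q\|_\infty$ over laws on the cube at most doubles this error. $\square$

Here and below, the objective is continuous on the weakly compact set of laws on the cube. Minimizers therefore exist and can be selected measurably.

**Lemma 7.** *Given a law $\nu_1$ on the cube and $0<\delta\le1$, there is a finite set $\mathcal U\subset[0,1]^N\times[0,N]$ with $\log(2|\mathcal U|)\le C/\delta^2$ and the following property. For each $x\in[0,1]^N$ there is $(v,\theta)\in\mathcal U$ such that, for all laws $\nu$ on the cube simultaneously,*
$$\frac{|g_\nu(x)-g_\nu(v,\theta)|}{\sqrt N}\le\sqrt2\,\|Q_\nu-Q_{\nu_1}\|_\infty^{1/4}+3\sqrt\delta.$$

*Proof.* Sudakov's inequality states that the index set of a centered Gaussian process $(\xi_x)$ can be covered by at most $\exp(C(\mathbb E\sup_x\xi_x)^2/\delta^2)$ closed balls of radius $\delta$ in the pseudometric $\|\xi_x-\xi_{x'}\|_{L^2}$ (Vershynin, 2018, Theorem 7.4.1).

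Apply it on the cube to $\xi_x=\langle x,\Gamma\rangle/N$, where $\Gamma\sim\mathcal N(0,\mathbb E_{\nu_1}YY^T)$. The pseudometric is $Q_{\nu_1}(x-x')^{1/2}$, and $\mathbb E\sup_x\xi_x\le\mathbb E\|\Gamma\|_1/N\le1$. Thus $e^{C/\delta^2}$ balls suffice.

Each ball is a compact subset of the cube. From each, select a point of *smallest Euclidean norm*. Let $\mathcal U$ consist of these points, paired with all multiples of $\delta N$ in $[0,N]$.

Given $x$, let $v$ be the point selected from a ball containing $x$. Then $Q_{\nu_1}(x-v)\le4\delta^2$, and minimality gives $\|x\|^2-\|v\|^2\in[0,N]$. Choose a grid value $\theta$ within $\delta N$ of this number. For every $y$,
$$\big|\|x-y\|^2-\|v-y\|^2-\theta\big|\le2|\langle x-v,y\rangle|+\delta N.$$
Using $|\sqrt A-\sqrt B|\le\sqrt{|A-B|}$ and Jensen's inequality,
$$|g_\nu(x)-g_\nu(v,\theta)|\le\sqrt{2N}\,Q_\nu(x-v)^{1/4}+\sqrt{\delta N}.$$
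Finally, $Q_\nu(x-v)\le4\delta^2+\|Q_\nu-Q_{\nu_1}\|_\infty$. $\square$

### C.3 THE UPPER BOUND IN THEOREM 2

If $m=1$ or $u=1$, the claim follows from $\mathcal E\le2$ by enlarging $C$. Assume therefore that $m\ge2$ and $u=N/(mn)<1$, which implies $n\ge2$. Set
$$n'=\lfloor n/2\rfloor,\qquad\delta=u^{1/4},\qquad r=\tfrac18\min\{m,\log2n\}.$$
The estimator has three steps.

1. Use $n'$ rollouts to obtain $\nu_1$ from Lemma 6, and construct $\mathcal U$ from Lemma 7.
2. Use $n'$ fresh rollouts with independent sets $T_j$ as in Lemma 5, inspecting nothing when $|T_j|>m$. For $(v,\theta)\in\mathcal U$, let $\hat g(v,\theta)$ be the average of $\Phi_\theta(T_j,(v-Y^{(j)})_{T_j})$.
3. Output a law $\hat\eta$ on the cube that minimizes
$$\Psi(\nu)=\frac1{\sqrt N}\max_{(v,\theta)\in\mathcal U}|g_\nu(v,\theta)-\hat g(v,\theta)|+\sqrt2\,\|Q_\nu-Q_{\nu_1}\|_\infty^{1/4}.$$

For each $x$, the pair $(v,\theta)$ from Lemma 7 satisfies
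$$|g_\nu(x)-\hat g(v,\theta)|\le\sqrt N\big(\Psi(\nu)+3\sqrt\delta\big)\qquad\text{for all }\nu.$$
Apply this to $\eta$ and to $\hat\eta$. Since $\Psi(\hat\eta)\le\Psi(\eta)$, (4) gives
$$\mathcal E(\eta,\hat\eta)\le4\Psi(\eta)+12u^{1/8}.\tag{9}$$

By Lemma 6 and Jensen's inequality, the second term of $\Psi(\eta)$ has expectation at most $Cu^{1/8}$.

For the first term, condition on step 1, which fixes $\mathcal U$. By Lemma 5, each $\hat g(v,\theta)/\sqrt N$ is an average of $n'$ independent variables bounded by $7e^r$, and its bias is at most $CF_{1/32}(L/8)$. Hoeffding's inequality and a union bound show that the expected largest deviation from the means is at most
$$Ce^r\sqrt{\frac{\log(2|\mathcal U|)}{n'}}\le Cn^{1/8}u^{-1/4}n^{-1/2}\le Cn^{-1/8}\le Cu^{1/8}.$$
The last two steps use $u\ge1/n$. Therefore $\mathbb E\Psi(\eta)\le C\big(u^{1/8}+F_{1/256}(L)\big)$, and (9) completes the proof. $\square$

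## D REMAINING PROOFS

*Proof of Corollary 1.* Let $\Lambda_0$ solve $F_1(\Lambda_0)=\varepsilon$. Then $y=2\Lambda_0/N$ satisfies $ye^y=2/(\varepsilon^2N)$. Since $e^y-1\le ye^y\le e^{2y}-1$, we have $\Lambda_0=\Theta(\Lambda)$.

For every $\lambda>0$,
$$F_b(\lambda\Lambda_0)=\varepsilon\,\lambda^{-1/2}e^{(1-b\lambda)\Lambda_0/N}.$$
As $F_b$ is decreasing, there are universal $c_1,C_1>0$ with two properties. If $L\le c_1\Lambda$, the lower bound in (1) exceeds $\varepsilon$. If $L\ge C_1\Lambda$, the second term of the upper bound contributes at most $\varepsilon/2$.

Part 1 follows from $L\le m^2$. For the lower bound in part 2, $\mathcal R\le\varepsilon$ forces both $m\log2n>c_1\Lambda$ and $u\le C\varepsilon<1$. For the upper bound, $m^2\ge C_1\Lambda$ and $n\ge CN/(m\varepsilon^8)+e^{C_1\Lambda/m}$ make each term contribute at most $\varepsilon/2$. $\square$

*Proof of Corollary 2.* Restricting the output cannot decrease the minimax error. For the upper bound we use the standard sampling argument of Maurey. Let $\nu_K$ be the empirical law of $K$ independent draws from $\hat\eta$. Given $\hat\eta$, expanding Definition 3 yields
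$$\mathbb E\,\mathcal E(\hat\eta,\nu_K)=\frac{\mathbb E_{\hat\eta}\|Y-Y'\|}{K\sqrt N}\le\frac1K.$$
Convolving $\nu_K$ with $\mathcal N(0,K^{-2}I)$ gives a homoscedastic $K$-GMM. By (4), its error relative to $\nu_K$ is at most $2/K$. The triangle inequality for $d_C$ finishes the proof. $\square$

*Proof of Proposition 1.* By the binary entropy bound, at most $2^{0.47N}$ vectors in $\mathbb F_2^N$ have weight at most $N/10$. Take a uniformly random $\lceil N/2\rceil\times N$ binary matrix. The probability that a nontrivial combination of its rows has weight at most $N/10$ is at most $2^{(N+1)/2-0.53N}<1$. Fix a matrix with no such combination, and let $\mathcal C$ be its kernel.

The matrix has full row rank, so $|\mathcal C|\le2^{N/2}$. The projection of $\mathcal C$ onto any $m$ coordinates is surjective, because no nonzero vector of $\mathcal C^\perp$ is supported on those coordinates. Hence the uniform laws on all cosets of $\mathcal C$ have the same $m$-variate marginals.

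The Hamming balls of radius $N/10$ around $\mathcal C$ cover at most $2^{0.97N}$ points. Choose $v$ outside them. Every point of $\mathcal C+v$ is then at Euclidean distance at least $\sqrt{N/10}$ from $\mathcal C$. Apply Lemma 2 to the uniform laws on these two cosets. $\square$

## E RELATED WORK

**Joint DRL.** BM introduces the learning target, the pairwise sampling scheme and the GMM representation. Kaya et al. (2026a) formalize $m$-action queries and prove convergence of moment evaluation at any fixed order. Kaya et al. (2026b) prove Wasserstein convergence of exact joint Bellman iteration, which uses the law of the full outcome table. To our knowledge, Theorems 1 and 2 are the first rates for recovering the full joint return law at limited width.

**Approximate inclusion-exclusion.** The threshold $\sqrt N$ and the factor $e^{-\Theta(m^2/N)}$ are familiar from estimating the probability of a union of events, or equivalently from approximating OR by polynomials (Linial & Nisan, 1990; Kahn et al., 1996; Buhrman et al., 1999). Bogdanov et al. (2016) relate such bounds to laws with equal marginals. Huang & Viola (2019) give the tight trade-off for OR when the marginals are only close. Lemma 3 and the indistinguishability part of Lemma 4 belong to this line of work; see also Borwein et al. (1999). Those results concern Boolean tests on a given number of bits. We choose the number of groups to maximize a distance between whole laws, and prove a matching upper bound for all real-valued laws on the cube.

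**Learning from few observations per sample.** The expression $\max\{1/m,1/\sqrt{m\log n}\}$ also arises when a distribution of coin biases is learned in $W_1$ from $m$ tosses of each of $n$ coins (Tian et al., 2017; Vinayak et al., 2019). There the hidden variable is scalar and the observations are conditionally i.i.d. Li et al. (2015) treat mixtures supported on a $k$-dimensional subspace, for which the number of observations per sample must grow with $k$. We borrow their plan of using second moments before higher-order data. Theorem 2 shows that in Cramér error the scalar rate persists with no exchangeability or low-rank assumption.

**Population recovery.** Moitra & Saks (2013) and Polyanskiy et al. (2017) estimate the point masses of a law on binary strings under erasures. The function $\varphi_t$ in Lemma 5 adapts the smoothing technique of Orlitsky et al. (2016), which Polyanskiy et al. also use. We apply it at every scale through random marks, and use Lemma 7 to pass from pointwise estimates to a law on a continuous cube.

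**Wasserstein barriers.** Proposition 1 is a standard use of linear codes, included only for comparison. Ivanisvili et al. (2024) prove a related obstruction to polynomial approximation up to degree $0.499N$. Chen et al. (2025) separate Wasserstein recovery from a weaker notion of recovery using Fourier measurements. Their degree for the weaker notion still grows as the square root of the dimension.

## F LIMITATIONS

The polynomial term in Theorem 2 is not determined exactly: its exponent lies between $1/8$ and $1$. Accordingly, the power of $1/\varepsilon$ multiplying $N/m$ in Corollary 1 lies between $1$ and $8$. The constants in the exponents are also not matched.

The estimator optimizes over all laws on the cube, and we give no running-time bound. We do not show that the temporal-difference procedure of BM attains its guarantee.

Finally, the results are worst-case and specific to the normalized Cramér error. Structured environments may be learnable at smaller width. When $N$ is large, a small Cramér error need not imply an accurate estimate for a particular action or for the maximum return.
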